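# Convex Bounds on the Risk Difference: A Cube-Root Barrier and How to Cross It

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware classification is often made tractable by bounding the risk difference with convex surrogates. Zhang, Wu, and Wu (2018) derived upper and lower bounds of this kind through a link function ψ. In this paper, we determine how tight such bounds can be made. Given $n$ records and $M\ge n$ classifiers, we allow arbitrary convex surrogates on any convex set of scores that reproduces each classifier up to a small constant error. For every fixed link, some class forces a gap of order $(\ln M/n)^{1/3}$ between the two bounds, up to a logarithmic factor. Dithering attains this rate for every convex link. If the link may steepen with $n$ and $M$, the optimal gap drops to $\Theta(\ln M/n)$.

## 1 Introduction

In-processing methods for fair classification minimize a loss subject to a fairness constraint. The usual metrics count positive decisions, so they are discontinuous in the scores, and a convex surrogate is commonly constrained in their place (Goh et al. 2016; Zafar et al. 2017). A guarantee then needs an inequality between the surrogate and the metric. Zhang, Wu, and Wu (2018) gave two such inequalities for the risk difference. They use a convex surrogate for the upper bound, a concave surrogate for the lower bound, and an increasing link ψ that converts surrogate values into bounds.

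These two bounds can be far apart. Later works found failures of particular relaxations (Lohaus, Perrot, and von Luxburg 2020; Bendekgey and Sudderth 2021). Others obtained tight bounds from non-convex surrogates, assuming that the scores stay away from zero (Yao et al. 2024; Khatti, Robinson, and Curtis 2025). This leaves open how much of the gap is due to convexity itself, since one could redesign both the surrogates and the scores that represent the classifiers.

In this paper, we allow both redesigns and find the optimal worst-case gap. Our main result is a cube-root lower bound for every fixed link. It makes no assumption on the dimension of the score set, the magnitude of the scores, or the form of the surrogates. It shows that a known dithering technique is nearly optimal, and that no fixed link reaches the sampling error $\sqrt{\ln M/n}$. Our second result is a construction with a steep exponential link whose gap is $O(\ln M/n)$. We prove that no link does better.

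## 2 The Fairness Bounding Framework

We first recall the risk difference and then define the family of bounds that we study.

### 2.1 Risk Difference

The training data has $n$ records with distinct feature vectors, divided equally between two groups. Let $s\in\{-1,1\}^n$ give the group of each record. We identify a classifier with a vector $f\in\{-1,1\}^n$ and a score function with a vector $h\in\mathbb R^n$. With $\operatorname{sign}(0)=-1$, the difference between the acceptance rates of the groups is

$$\mathrm{RD}(h)=\frac1n\sum_{i=1}^n s_i\operatorname{sign}h(i).$$

The classifiers $\pm s$ have risk differences $\pm1$. The constraint-free criterion of Zhang, Wu, and Wu, which asks that both extremes be small, therefore fails. For comparison, they report extremes of $\pm0.967$ on the Adult data.

### 2.2 Bounding Schemes

**Definition 1.** A *link* is a continuous, strictly increasing function $\psi:[0,\infty)\to\mathbb R$. A *bounding scheme* with link ψ consists of a convex set $K\subseteq\mathbb R^n$ and functions $U,L:K\to\mathbb R$ such that

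- $L\le \mathrm{RD}\le U$ on $K$, and
- $\psi(1+U)$ and $\psi(1-L)$ are convex on $K$.

Its *gap* is $\sup_K(U-L)$. It *ε-represents* a class $\mathcal F$ if each $f\in\mathcal F$ has a representative $h\in K$ with $f(i)h(i)>0$ for at least $(1-\varepsilon)n$ records.

The bounds of Zhang, Wu, and Wu have this form. For example, their hinge surrogates give $\psi(\mu)=\mu$ and

$$U(h)=\frac2n\sum_i\max\{1+s_ih(i),0\}-1,\qquad L(h)=\frac2n\sum_i\min\{s_ih(i),1\}-1.$$

Here $U-L\ge2$ at every $h$. Any scheme yields a convex program like theirs.

**Problem Formulation 1.** Given $\tau_1,\tau_2\ge0$, minimize a convex loss over $h\in K$ subject to

$$\psi(1+U(h))\le\psi(1+\tau_1),\qquad \psi(1-L(h))\le\psi(1+\tau_2).$$

Every feasible $h$ has $-\tau_2\le \mathrm{RD}(h)\le\tau_1$. If the gap is γ, every $h\in K$ with $-\tau_2+\gamma\le \mathrm{RD}(h)\le\tau_1-\gamma$ is feasible.

The choice of $K$ matters. Consider $\mathcal F=\{s,-s\}$. On the segment from $-s$ to $s$, all decisions change at once, so the gap is at least 2. Now consider the segment $h_t(i)=s_i\big(t-(i-\frac12)/n\big)$ for $0\le t\le1$. It represents the same classifiers, but $|\mathrm{RD}(h_t)-(2t-1)|\le1/n$, which gives gap $2/n$.

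Throughout, $M\ge2$ bounds the size of the class and

$$\delta=\frac{\ln M}{n}.$$

The letters $C$ and $c$ denote positive absolute constants. All theorems and the lemma are proved in the appendix.

## 3 Bounding the Risk Difference with a Fixed Link

The example extends to any class by subtracting a fixed random vector from all classifiers. This is dithering, and its cube-root behavior is known from the study of hyperplane tessellations (Dirksen, Mendelson, and Stollenwerk 2022). We record the version that serves as our benchmark.

**Theorem 1.** For every class $\mathcal F$ of at most $M$ classifiers, there is $u\in(-1,1)^n$ such that every $h\in\operatorname{conv}(\mathcal F)-u$ satisfies

$$\Big|\mathrm{RD}(h)-\frac1n\sum_i s_i\big(h(i)+u_i\big)\Big|\le C\delta^{1/3}.$$

Hence, for every convex link, some scheme 0-represents $\mathcal F$ with gap at most $2C\delta^{1/3}$.

Our lower bounds start from the fact that a small gap limits the number of decision patterns. Write $\operatorname{ri}K$ for the relative interior of $K$.

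**Lemma 2.** Suppose a scheme, with any link, has gap at most γ and ε-represents $\{s\}$. Then there is a set $G_0$ of at least $(1-2\varepsilon)n$ records on which $\{\operatorname{sign}h:h\in\operatorname{ri}K\}$ has VC dimension at most $\gamma n$.

Many decisions may change together while their effects on RD cancel. The proof handles this with a Sylvester–Gallai theorem. We can now state the main result.

**Theorem 3.** There is an absolute constant $\varepsilon_0>0$ with the following property. For every link ψ there is $c_\psi>0$ such that, whenever $M\ge n$ and $\delta\le c_\psi$, there is a class of at most $M$ classifiers for which every $\varepsilon_0$-representing scheme with link ψ has gap at least

$$c_\psi\,\frac{\delta^{1/3}}{\ln^{3/2}(1/\delta)}.$$

The hard class consists of $\pm s$ and random sign vectors. It arises from single-attribute rules on data with many random binary attributes and one proxy for the group.

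The proof is by compression. If the gap were smaller, many averages of about $\delta^{-2/3}$ representatives would make the same decisions. These coincidences give approximate linear relations among the scores at each record. The relations then describe the random class in too few bits.

## 4 Bounding the Risk Difference with a Steep Link

The proof of Theorem 3 uses the fixed link in one place: mixing a small constant amount of one score into another changes RD only slightly. A link that steepens with $n$ escapes this restriction.

**Theorem 4.** For every $0<\varepsilon<1/2$ there is $\Lambda=\Lambda(n,M,\varepsilon)>1$ such that every class of at most $M$ classifiers is ε-represented by a scheme with link $\psi(\mu)=\Lambda^{n\mu/2}$ and gap at most

$$C\varepsilon^{-5}\,\frac{\ln(Mn)}{n}.$$

The construction divides the records into small blocks and places the scores on widely separated scales. In any convex combination, all but a few blocks follow a single pattern. The contributions of the blocks then telescope to the logarithm of a linear function. The resulting rate is optimal.

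**Theorem 5.** For $2\le M\le e^{n/8}$, there is a class of $M$ classifiers for which every $\frac1{32}$-representing scheme, with any link, has gap at least $c\delta$.

Combining the four theorems gives the following.

**Corollary 6.** Fix $0<\varepsilon\le\min\{\varepsilon_0,1/32\}$. For $M\ge n$ and sufficiently small δ, the best gap for the worst class of at most $M$ classifiers obeys these bounds.

| Link | Lower bound | Upper bound |
|---|---|---|
| Any fixed convex link | $\Omega\big(\delta^{1/3}\ln^{-3/2}(1/\delta)\big)$ | $O(\delta^{1/3})$ |
| Best link for $n$ and $M$ | $\Omega(\delta)$ | $O(\delta)$ |

The same table holds for classes of VC dimension at most $d$, where $d\ge\log_2n$, with $\delta=d/n$. For the lower bounds, take $M=2^d$. For the upper bounds, represent an $\varepsilon/2$-net of the class up to error $\varepsilon/2$. By Haussler's bound (Appendix A), the net has $\ln M=O(d\ln(1/\varepsilon))$.

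## 5 Related Work

The link in Zhang, Wu, and Wu (2018) adapts the ψ-transform of Bartlett, Jordan, and McAuliffe (2006). Besides the works discussed in the introduction, de Lara et al. (2024) show that exact parity constraints are generally non-convex. Song et al. (2026) prove calibration inequalities for a fairness-regularized risk. Those inequalities control the excess value of a combined objective, whereas we bound the risk difference itself uniformly over a convex set.

For randomized mixtures of classifiers, the risk difference is linear (Agarwal et al. 2018). Cotter, Gupta, and Narasimhan (2019) derandomize a given stochastic classifier by hashing. The result closest to Theorem 3 is due to Dirksen, Mendelson, and Stollenwerk (2022). They show that a cube-root rate is sharp for distance estimation by Gaussian hyperplanes with uniform random shifts. That bound concerns one random construction, while Theorem 3 covers every choice of scores.

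Lawrence (1983) studied the orthants met by a convex set, and the first step in the proof of Lemma 2 is standard in that theory. Our counting argument is in the spirit of the sign-rank bound of Alon, Frankl, and Rödl (1985). The ordered vetoes in the proof of Theorem 4 were suggested by completions of intersection-closed classes (Rubinstein and Rubinstein 2022).

## 6 Conclusions

We determined how far two-sided convex bounds on the risk difference can be tightened. The optimal gap has the cube-root rate for a fixed convex link and the rate $\ln M/n$ for a sufficiently steep one.

The results concern the risk difference on the training data, with equal groups and distinct records. They do not bound the surrogate loss of the representatives. The scores in Theorem 4 have polynomially many bits in $n$ and $M$, so the construction is not a practical training method. The logarithmic factor in Theorem 3 remains open, as does the exact rate for low-dimensional linear classifiers.

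## Appendix A: Cited Results

Besides standard concentration inequalities, we use three facts.

- **Sauer (1972).** A class on $n$ points with VC dimension at most $\gamma n$, where $0<\gamma\le1$, has at most $(e/\gamma)^{\gamma n}$ members.
- **Haussler (1995).** A class of VC dimension $v$ whose members pairwise differ on at least a fraction ρ of the points has at most $e(v+1)(2e/\rho)^v$ members.
- **Hansen (1965); Bonnice and Edelstein (1967).** Suppose finitely many nonzero, pairwise non-proportional real vectors have rank at least $2r-1$. Then some $r$ of them are linearly independent and span none of the others. See Geelen and Kroeker (2024, Corollary 1.1).

Representatives can always be taken in $\operatorname{ri}K$, because it is dense in $K$ and the defining inequalities are strict.

## Appendix B: Proof of Theorem 1

We combine Maurey's sampling argument with chaining. Assume $\delta\le1$, since otherwise the claim is trivial. Draw $u$ uniformly from $(-1,1)^n$. For $p\in\mathbb R^n$, put

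$$\sigma(p)=\operatorname{sign}(p-u),\qquad X(p)=\tfrac1n\langle s,\sigma(p)-\mathbb E_u\sigma(p)\rangle.$$

For $p\in[-1,1]^n$ we have $\mathbb E_u\sigma(p)=p$. So it suffices to bound $X$ on $\operatorname{conv}\mathcal F$. Write $\|p\|=\frac1n\sum_i|p_i|$.

For each power of two $k$, let $A_k$ contain all averages of $k$ members of $\mathcal F$, with repetition, and their shifts by $\pm2k^{-1/2}\mathbf 1$. Then $|A_k|\le3M^k$. The events $\sigma_i(p)\ne\sigma_i(p')$ are independent and have probabilities at most $|p_i-p_i'|/2$. Bernstein's inequality and a union bound give a vector $u$ such that $|X(f)|\le C\sqrt\delta$ on $\mathcal F$ and, for all $k$ and all $p,p'\in A_k$,

$$|X(p)-X(p')|\le C\big(\sqrt{k\delta\|p-p'\|}+k\delta\big),\qquad \|\sigma(p)-\sigma(p')\|\le C\big(\|p-p'\|+k\delta\big).$$

Fix this $u$ and let $q\in\operatorname{conv}\mathcal F$. Sample members of $\mathcal F$ independently with mean $q$, and let $q_k$ be the average of the first $k$. Each coordinate of $q_k$ has variance at most $1/k$. Summing over $q_1,q_2,q_4,\dots,q_k$ gives

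$$\mathbb E|X(q_k)|\le C\big(k^{1/4}\sqrt\delta+k\delta\big).$$

Let $q^\pm=q_k'\pm2k^{-1/2}\mathbf 1$, where $q_k'$ is an independent copy of $q_k$. For each $i$, Chebyshev's inequality gives $q^-(i)\le q(i)\le q^+(i)$ with probability at least $3/4$. On that event, if $\sigma_i(q_k)\ne\sigma_i(q)$, then $\sigma_i(q_k)$ differs from $\sigma_i(q^+)$ or from $\sigma_i(q^-)$. By independence,

$$\mathbb E\|\sigma(q)-\sigma(q_k)\|\le\tfrac43\sum_\pm\mathbb E\|\sigma(q^\pm)-\sigma(q_k)\|\le C\big(k^{-1/2}+k\delta\big).$$

Thus $|X(q)|\le C(k^{-1/2}+k^{1/4}\sqrt\delta+k\delta)$. Take $k$ within a factor of two of $\delta^{-2/3}$.

Finally, let $U$ and $L$ be the affine function in the theorem plus and minus $C\delta^{1/3}$. A convex link composed with an affine function is convex. ∎

## Appendix C: Proof of Lemma 2

Each record $i$ defines an affine function $h\mapsto h(i)$ on the affine hull of $K$. Group the nonconstant functions into *bundles* of mutually proportional functions. In each bundle choose a member $i_0$, and let $o_i=\pm1$ be the sign of the factor relating $i$ to $i_0$. The *weight* of the bundle is $\omega=\sum_i s_io_i$. When $h(i_0)\ne0$, the bundle contributes $\omega\operatorname{sign}h(i_0)$ to $n\,\mathrm{RD}(h)$.

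In a bundle of weight zero, $s_ih(i)>0$ holds for at most half of the members. Applying this to the representative of $s$ shows that such bundles contain at most $2\varepsilon n$ records. Let $G_0$ consist of all other records, and let $I\subseteq G_0$ be nonempty and shattered.

**The scores on $I$ can vanish together.** The projection $K_I$ of $\operatorname{ri}K$ to $\mathbb R^I$ is convex and relatively open. We claim that 0 is an interior point. Otherwise some $\nu\ne0$ has $\langle\nu,x\rangle\ge0$ on $K_I$. Choose $x\in K_I$ that is positive exactly where ν is negative. This forces $\nu\ge0$ and $\langle\nu,x\rangle=0$. A linear function that attains its minimum on a relatively open convex set is constant there. Since $K_I$ also contains a strictly positive vector, we have a contradiction.

Hence some $h^*\in\operatorname{ri}K$ vanishes on $I$. Moreover, the coordinates in $I$ are linearly independent on the direction space $W$ of $K$.

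**The risk difference jumps at $h^*$.** Take the bundles of nonzero weight that vanish at $h^*$. They define pairwise non-proportional linear functionals on $W$, of rank at least $|I|$. By the theorem of Hansen, Bonnice, and Edelstein, some $r=\lceil|I|/2\rceil$ of them are independent and span none of the others.

Choose $y\in W$ at which these $r$ functionals vanish and the others do not. Choose $z\in W$, nonzero at all nonconstant records, such that $\omega z(i_0)>0$ for each of the $r$ selected bundles. For small $t>0$, compare the points

$$h^*+ty\pm t^2z\in\operatorname{ri}K.$$

Bundles of weight zero contribute nothing at either point. Constant records and the other unselected bundles contribute equally at both. Each selected bundle contributes $\pm|\omega|$. So the two risk differences differ by at least $2r/n$.

The convex function $\psi(1+U)$ is continuous on $\operatorname{ri}K$, and hence so is $U$. Since $U-\gamma\le\mathrm{RD}\le U$, letting $t\to0$ gives $|I|\le2r\le\gamma n$. ∎

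## Appendix D: Proof of Theorem 3

Let η be a small absolute constant, fixed at the end, and put $\varepsilon_0=\eta^2$. The constants in $O(\cdot)$ do not depend on η or ψ.

**Step 0: Parameters.** By compactness, there is $\beta\in(0,1/2)$ such that

$$(1-\beta)\psi(x)+\beta\psi(3)\le\psi(x+\eta^2)\qquad(0\le x\le3).\tag{1}$$

Put

$$k=\lfloor\alpha\delta^{-2/3}\rfloor,\qquad Q=\lfloor M^{1/4}\rfloor,\qquad m=kQ,\qquad \gamma=c_\psi\delta^{1/3}\ln^{-3/2}(1/\delta),$$

$$T=\big\lceil\beta^{-3}\sqrt{2k/\eta}\,\big\rceil,\qquad P=\lceil\eta^{-3}\ln(T+1)\rceil,\qquad R=\lceil m/(\eta^2P)\rceil.$$

Since $Tk\log_2Q=O(\beta^{-3}\eta^{-1/2}\alpha^{3/2}n)$, we can fix $\alpha=\alpha(\psi)\le1$ so that

$$Tk\log_2Q\le\eta^3n.\tag{2}$$

Now take $c_\psi$ small. As $(\ln n)/n\le\delta\le c_\psi$, the numbers $n,k,Q$ are as large as we wish. In particular $\gamma\le\eta^2$, $k+1\le\eta m$, and $RP\le2m/\eta^2$. Also $m+2\le M$, because $k\le n^{2/3}\le M^{2/3}$. Finally,

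$$\Pi\,2^kQ^{-k/\sqrt P}\le1/P,\qquad\text{where }\Pi=(T+1)(e/\gamma)^{2\gamma n}.\tag{3}$$

To check (3), let $Z=k\ln Q/\sqrt P$. Up to constants depending on ψ, $P$ has order $\ln(1/\delta)\le\ln n$, and $Z$ has order $n\delta^{1/3}\ln^{-1/2}(1/\delta)$. Hence $2\gamma n\ln(e/\gamma)\le Z/2$ for small $c_\psi$. Also $Z/k\to\infty$ as $\delta\to0$, so $\ln(T+1)+k\ln2+\ln P\le Z/2$.

Consider $\mathcal F=\{s,-s,f_1,\dots,f_m\}$. Suppose that a scheme with link ψ and gap at most γ $\varepsilon_0$-represents it. We will describe the matrix $(f_j(i))$ in at most $mn/2$ bits. This is possible for at most a fraction $2^{-mn/2}$ of all sign matrices, which proves the theorem.

**Step 1: Most scores are bounded away from zero.** Choose representatives $h^+,h^-,h_1,\dots,h_m\in\operatorname{ri}K$. Multiply coordinate $i$ of every score and classifier by $s_i$. Then $\mathrm{RD}(h)=\frac1n\sum_i\sigma_i(h)$, where $\sigma_i(h)$ is the sign of $h(i)$, with value $-s_i$ at zero. Each $\sigma_i$ is nondecreasing in $h(i)$.

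Let $G$ consist of the records in the set $G_0$ of Lemma 2 with $h^-(i)<0<h^+(i)$. It omits at most $4\eta^2n$ records. Rescale each coordinate in $G$ by a positive factor so that $h^-(i)=-u_i$ and $h^+(i)=1-u_i$.

Both $1+U$ and $1-L$ take values in $[0,3]$. Convexity and (1) give, for all $g,h\in K$,

$$\big|\mathrm{RD}\big((1-\beta)g+\beta h\big)-\mathrm{RD}(g)\big|\le\gamma+\eta^2\le2\eta^2.\tag{4}$$

Taking $g=h^\pm$ shows that, for each $h\in K$, all but $O(\eta^2n)$ records satisfy

$$\sigma_i\big((1-\beta)h^-+\beta h\big)=-1,\qquad \sigma_i\big((1-\beta)h^++\beta h\big)=1.\tag{5}$$

With $h=h^\pm$, this gives $\beta\le u_i\le1-\beta$ for all but $O(\eta^2n)$ records.

Next compare the two scores $(1-\beta)h_j+\beta h^\pm$. By (4), their risk differences differ by at most $4\eta^2$. On $G$, one score exceeds the other, so their signs differ at only $O(\eta^2n)$ records. The signs do differ whenever $\beta\le u_i\le1-\beta$ and $|h_j(i)|\le\beta^2$. Consequently, for each $j$,

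$$f_j(i)h_j(i)>\beta^2\quad\text{for all but }O(\eta^2n)\text{ records }i.\tag{6}$$

**Step 2: Averages with the same decisions.** Divide $\{1,\dots,m\}$ into $k$ parts of size $Q$. A *selection* $J$ takes one index from each part. Let $a_J\in\{0,1\}^m$ be its indicator vector. For $t=0,\dots,T$, define

$$g_{J,t}=(1-\beta)\Big[\Big(1-\frac tT\Big)h^-+\frac tTh^+\Big]+\frac\beta k\sum_{j\in J}h_j\in\operatorname{ri}K.$$

For $i\in G$, the value $g_{J,t}(i)$ increases with $t$. Let $t_i(J)$ be the unique $t\ge1$ with $\sigma_i(g_{J,t-1})=-1$ and $\sigma_i(g_{J,t})=1$. Put $t_i(J)=0$ if there is none. Let $p_i=\Pr[t_i(J)=0]$ for a uniform selection. By (5),

$$\sum_{i\in G}p_i=O(\eta^2n).\tag{7}$$

For $t\ge1$, write $J\sim_tJ'$ if the two selections give the same signs on $G$ at time $t-1$ and also at time $t$. By Lemma 2 and Sauer's lemma, $\sim_t$ has at most $(e/\gamma)^{2\gamma n}$ classes.

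Fix $i\in G$. For $t\ge1$, the set $\{J:t_i(J)=t\}$ is a union of $\sim_t$-classes. These classes, together with $\{J:t_i(J)=0\}$, partition the selections into at most Π cells.

Let $J$ be uniform and let $J'$ be uniform in the cell of $J$. At most $2^kQ^{k-k/\sqrt P}$ selections share at least $k/\sqrt P$ indices with $J$. The expected reciprocal size of the cell of $J$ is at most $\Pi/Q^k$. So (3) gives $\Pr[|J\cap J'|\ge k/\sqrt P]\le1/P$, and therefore

$$\mathbb E\langle a_J,a_{J'}\rangle^2\le2k^2/P.\tag{8}$$

**Step 3: One table of relations for all records.** Draw independent uniform selections $J_1,\dots,J_R$. For each $r\le R$ and $1\le t\le T$, draw $P$ selections independently and uniformly from the $\sim_t$-class of $J_r$. Store them in entry $(r,t)$ of a table.

The *rows* of a record $i\in G$ are the selections in the entries $(r,t_i(J_r))$ with $t_i(J_r)\ge1$. Define

$$S_i=\frac Q{RP}\sum_{\text{rows }J\text{ of }i}a_Ja_J^\top.$$

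Resampling within a cell preserves the uniform distribution. Hence, with $J$ uniform,

$$\mathbb ES_i=Q\,\mathbb E[a_Ja_J^\top]-N_i,$$

where $N_i$ is positive semidefinite with trace $mp_i$. The first term is the identity on the vectors that sum to zero in every part, a subspace of codimension $k$.

Different $r$ contribute independently, and two rows from one entry are independent draws from the cell of $J_r$. By (8),

$$\mathbb E\|S_i-\mathbb ES_i\|_F^2\le\frac{Q^2}{RP^2}\Big(Pk^2+P^2\cdot\frac{2k^2}P\Big)=\frac{3m^2}{RP}\le3\eta^2m.\tag{9}$$

Call $i\in G$ *good* if

- $p_i\le\eta$,
- $\|S_i-\mathbb ES_i\|_F^2\le\eta m$, and
- $f_j(i)h_j(i)>\beta^2$ for all but $\eta m$ indices $j$.

By (6), (7), (9), and Markov's inequality, we can fix an outcome in which all but $O(\eta n)$ records are good.

For good $i$, at most $4\eta m$ eigenvalues of $N_i$ exceed $1/4$. At most $16\eta m$ eigenvalues of $S_i-\mathbb ES_i$ exceed $1/4$ in absolute value. So $v^\top S_iv\ge\frac12\|v\|_2^2$ on a subspace of codimension at most $k+20\eta m$. Let $E_i$ be the span of the eigenvectors of $S_i$ with eigenvalue below $1/2$. Then $\dim E_i\le k+20\eta m$.

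**Step 4: The description.** First write down the table. By (2), this takes $O(RTPk\log_2Q)=O(\eta mn)$ bits. List the good records in $n$ bits, and write out the columns $(f_j(i))_j$ of all other records in $O(\eta mn)$ bits.

For each good $i$, write down $t_i(J_1),\dots,t_i(J_R)$. This takes $O(R\ln(T+1))=O(\eta m)$ bits, and it determines the rows of $i$, the matrix $S_i$, and the space $E_i$.

Let $x=(h_j(i))_j$ and $x'=x-\frac{1-\beta}\beta u_i\mathbf 1$. A row $J$ from entry $(r,t)$ has $t_i(J)=t$, so

$$-(1-\beta)\frac tT\le\frac\beta k\langle a_J,x'\rangle\le-(1-\beta)\frac{t-1}T.$$

The decoder knows these inequalities. Let $x^0$ be their solution of least Euclidean norm. Every row satisfies $|\langle a_J,x'-x^0\rangle|\le k/(\beta T)$. Therefore

$$\operatorname{dist}(x'-x^0,E_i)^2\le2(x'-x^0)^\top S_i(x'-x^0)\le\frac{2mk}{\beta^2T^2}\le\eta\beta^4m.$$

Thus the known affine space $x^0+E_i+\mathbb R\mathbf 1$ contains a point $y$ with $|x_j-y_j|\le\beta^2$ for all but $\eta m$ indices. The column $(f_j(i))_j$ differs from $\operatorname{sign}y$ in at most $2\eta m$ places.

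This affine space has dimension at most $21\eta m$. Its projection to a shattered set has nonempty interior, as in Appendix C, so its sign patterns have VC dimension at most $21\eta m$. By Sauer's lemma, $O(\eta\ln(1/\eta)m)$ bits specify $\operatorname{sign}y$. As many again specify the corrections.

The total is $n+O(\eta\ln(1/\eta))mn$ bits. For a sufficiently small absolute η, this is at most $mn/2$. ∎

## Appendix E: Proof of Theorem 4

We may assume $n\ge C_0\varepsilon^{-5}\ln(Mn)$ for a large constant $C_0$. Otherwise $K=\mathbb R^n$, $U=1$, and $L=-1$ suffice. List the classifiers as $f_1,\dots,f_M$ and put $g_j(i)=s_if_j(i)$.

**Step 1: Blocks and levels.** Let $b=\lceil16/\varepsilon^2\rceil$ and $B=\lfloor n/b\rfloor$. Divide the records at random into blocks $1,\dots,B$ of size $b$, with fewer than $b$ left over. The *level* $\ell_j\in\{0,\dots,b\}$ is the integer nearest to $b$ times the fraction of positive entries of $g_j$.

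Change $g_j$ minimally so that every block has exactly $\ell_j$ positive entries. The original count in a block has variance at most $b/4$, so the expected number of changes is at most $B\sqrt b\le\varepsilon n/4$. Transposing two records alters this number by at most 2. By Azuma's inequality for random permutations, it exceeds $\varepsilon n/2$ with probability at most $e^{-c\varepsilon^2n}$. Fix a division for which no $j$ needs more than $\varepsilon n/2$ changes.

**Step 2: Vetoes.** Let each $j$ *veto* each block independently with probability $\varepsilon/4$, and put $r=\lceil8\varepsilon^{-1}\ln(Mn)\rceil$. Fix an outcome with two properties:

1. Each $j$ vetoes at most $\varepsilon B/2$ blocks.
2. Among any $r$ indices and any $r$ blocks, some index vetoes some block.

These fail with probabilities at most $Me^{-\varepsilon B/12}$ and $(Mn)^re^{-\varepsilon r^2/4}$, whose sum is less than 1.

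For each block and each level ℓ, fix a default pattern with ℓ positive entries. If $j$ vetoes block $a$, let $p_{ja}$ be the default pattern of level $\ell_j$. Otherwise let $p_{ja}$ be the changed $g_j$ on that block. Set

$$D=8M,\qquad \rho=D^{(B+1)M},\qquad V=3M^2\rho^2,\qquad \Lambda=3bV^B.$$

Let $w_{ja}=V^a$ if $j$ vetoes $a$, and $w_{ja}=D^{aj}$ otherwise. Then $1\le w_{ja}\le V^B$. Define

$$h_j(i)=s_i\,\Lambda^{a\ell_j}\,w_{ja}\,p_{ja}(i)\qquad\text{for }i\text{ in block }a,$$

and $h_j(i)=f_j(i)$ on the leftover records. The set $K=\operatorname{conv}\{h_1,\dots,h_M\}$ ε-represents the class. Fix any convex combination $h=\sum_j\lambda_jh_j$, and let $m_\ell=\sum_{j:\ell_j=\ell}\lambda_j$.

**Step 3: One level.** Suppose $m_\ell>0$. We claim that, in all but $4r$ blocks $a$, a single pattern carries at least $3/4$ of the weight $\sum_{j:\ell_j=\ell}\lambda_jw_{ja}$.

In this step, consider only indices of level ℓ and rescale so that $\max_j\lambda_j=1$. Let $v_a=V^a\sum_{j\text{ vetoes }a}\lambda_j$. There are three cases.

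*Case 1: $v_a\ge3M\rho$.* The indices that do not veto $a$ have total weight at most $M\rho$. So the default pattern carries at least $3/4$.

*Case 2: $1/\rho\le v_a<3M\rho$.* Let $j_a$ maximize $\lambda_j$ among the indices that veto $a$. Then

$$\frac1{M\rho}\le V^a\lambda_{j_a}<3M\rho.$$

If $a<a'$ both fall in this case, the choice of $V$ gives $\lambda_{j_{a'}}<\lambda_{j_a}$. So the indices $j_a$ are distinct, and $j_a$ does not veto $a'$. If there were $2r$ such blocks, the first $r$ indices and the last $r$ blocks would violate property 2. Hence there are fewer than $2r$.

*Case 3: $v_a<1/\rho$.* For $0\le x\le B+1$, let the *leader* $j(x)$ be the largest index maximizing $\lambda_jD^{xj}$. It is nondecreasing in $x$. The maximum is at least 1, so every leader has $\lambda_j\ge1/\rho$. Thus no leader vetoes any block in this case.

Suppose $j(a-1)=j(a+1)=j$. Then $\lambda_{j'}D^{aj'}\le\lambda_jD^{aj}/D$ for every $j'\ne j$. The other non-vetoing indices together have at most $1/8$ of the leader's weight. So do the vetoing indices, since $v_a<1/8$. The leader's pattern therefore carries at least $4/5$.

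Each change of leader between consecutive integers accounts for at most two blocks with $j(a-1)\ne j(a+1)$. If Case 3 contained $2r$ such blocks, there would be at least $r$ distinct leaders, none vetoing any of them. This violates property 2, and the claim follows.

**Step 4: Telescoping across levels.** Define

$$\Phi(x)=\max_{\ell:\,m_\ell>0}\big(\log_\Lambda m_\ell+x\ell\big).$$

This convex function has integer slopes in $[0,b]$ and at most $b$ breakpoints. For all but $2b$ blocks $a$, it is affine on $[a-1,a+1]$, with slope $\ell=\Phi(a)-\Phi(a-1)$. In such a block,

$$m_{\ell'}\Lambda^{a\ell'}\le m_\ell\Lambda^{a\ell}/\Lambda\qquad(\ell'\ne\ell).$$

Since $1\le w_{ja}\le V^B$ and $bV^B/\Lambda=1/3$, level ℓ carries at least $3/4$ of the total weight $\sum_j\lambda_j\Lambda^{a\ell_j}w_{ja}$.

By Step 3, outside at most $2b+4r(b+1)$ blocks, one pattern of this level carries at least $9/16$ of the total weight. It then determines every sign in the block.

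Let $N(h)=\frac n2(1+\mathrm{RD}(h))$, which counts the records with $s_i\operatorname{sign}h(i)=1$. Each non-exceptional block contributes exactly $\Phi(a)-\Phi(a-1)$ to $N(h)$. In an exceptional block, both quantities lie in $[0,b]$. Summing gives

$$|N(h)-\Phi(B)+\Phi(0)|\le b\big(2b+4r(b+1)+1\big).$$

Put $Y(\lambda)=\sum_j\lambda_j\Lambda^{B\ell_j}$. Since $\Lambda\ge b+1$, we have $-1\le\Phi(0)\le0$ and $0\le\log_\Lambda Y(\lambda)-\Phi(B)\le1$. Hence, for every λ representing $h$,

$$|N(h)-\log_\Lambda Y(\lambda)|\le E,\tag{10}$$

where $E=b(2b+4r(b+1)+1)+1=O(\varepsilon^{-5}\ln(Mn))$.

**Step 5: The bounds.** Let $Y_-(h)$ and $Y_+(h)$ be the minimum and maximum of $Y(\lambda)$ over all convex combinations representing $h$. Both are positive, $Y_-$ is convex, and $Y_+$ is concave. Define

$$U=-1+\frac2n(\log_\Lambda Y_-+E),\qquad L=-1+\frac2n(\log_\Lambda Y_+-E).$$

By (10), $L\le\mathrm{RD}\le U$. Since $Y_-\le Y_+$, the gap is at most $4E/n$. For $\psi(\mu)=\Lambda^{n\mu/2}$, both

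$$\psi(1+U)=\Lambda^EY_-\qquad\text{and}\qquad\psi(1-L)=\Lambda^{n+E}/Y_+$$

are convex. ∎

## Appendix F: Proof of Theorem 5

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. Starting from $s$, we can therefore greedily choose $M$ classifiers at pairwise distance at least $n/4$.

Let a scheme with gap γ $\frac1{32}$-represent them, and take representatives in $\operatorname{ri}K$. On the set $G_0$ of Lemma 2, their signs pairwise differ at no fewer than $n/4-4n/32=n/8$ records. These $M$ patterns have VC dimension $v$ with $1\le v\le\gamma n$. Haussler's bound gives $M\le e(v+1)(16e)^v$, so $\gamma n\ge c\ln M$. ∎
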